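# Age-Optimal Multi-Flow Status Updating with Synchronized Arrivals: A Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Sun and Kompella on status updating with *multiple flows* and *multiple servers*. Suppose that packet generations and arrivals are synchronized across the flows, transmission times are *i.i.d.* exponential, errors are *i.i.d.*, and each flow occupies at most one server at a time. The theorem says that preemptively sending the newest packets of the oldest flows minimizes every *time-dependent*, *symmetric*, and *non-decreasing* age penalty process in stochastic order, among all causal policies. Our proof follows a single integer: the number of flows whose information predates a fixed instant. The same count proves their discrete-time theorem and their age lower bound for error-free, non-preemptive systems with New-Better-than-Used transmission times, where a flow may occupy several servers.

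**Index Terms:** Age of information, multiple flows, multiple servers, coupling, stochastic ordering.

## I. Introduction

A monitor or controller can act only on the updates that have reached it. If the newest of these was generated at time $U(t)$, then its *age of information* at time $t$ is $\Delta(t)=t-U(t)$ [2]. When several flows share unreliable servers, a natural rule is to serve the flows with the largest ages and to send each its newest packet. The main theorem of Sun and Kompella [1, Theorem 1] shows that this rule is optimal in a strong sense for synchronized flows and exponential servers.

The argument in [1] has three parts: a coupling lemma, an induction that follows the sorted age vector as deliveries rearrange it, and a second coupling for policies that idle. The details of both couplings are omitted there, and the first does not hold as stated (see Section IV-A).

In this paper, we replace the sorted vector by a count. Fix an instant $s$, and call a flow *stale* if its destination holds nothing generated at or after $s$. Stale flows are older than all others, and a flow that stops being stale never becomes stale again. Their number falls in unit steps, so a competing policy can overtake the rule only from a tie. We check that at a tie, whenever the competitor's count falls, so does the rule's. The contributions are as follows:

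- We prove [1, Theorem 1] at full strength (Theorem 1). It assumes synchronized flows, *i.i.d.* exponential transmission times, *i.i.d.* errors, and at most one server per flow. The whole proof is Appendix A. It uses one explicit coupling, in which errors and idling need no separate treatment, and its only outside input is the Poisson description of exponential servers. The version with packet replication follows in three sentences (Corollary 2).

- For synchronized flows, no errors, and *i.i.d.* New-Better-than-Used (NBU) transmission times, the count gives the lower bound of [1, Theorem 2] on the age of non-preemptive policies (Theorem 2). Here a flow may occupy several servers. We also prove the coupling that [1] imports for this result.

- For synchronized flows in discrete time, with one-slot transmissions, *i.i.d.* errors, and at most one server per flow, the count gives [1, Theorem 3] (Theorem 3).

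The results are those of [1]. Only the proofs are our contribution.

## II. Related Work

For a single flow with exponential servers, Bedewy, Sun, and Shroff [3] proved that preemptive Last Generated, First Served (LGFS) scheduling is age-optimal. For several flows on one symmetric broadcast channel, Kadota *et al.* [4] used a coupling to prove the optimality of Maximum Age First (MAF) scheduling for the expected sum of the ages. Sun, Uysal-Biyikoglu, and Kompella [5] proved the single-server, error-free case of Theorem 1 by induction on sorted age vectors. The same induction appears in [6] and, recently, in [7, Proposition 1], both for one transmission at a time. The only earlier argument we know for the multi-server theorem with errors is that of [1].

Several of our tools are borrowed. Driving exponential servers by one Poisson process is uniformization [8]. Coupling two policies through a ranking of their servers comes from [3], where servers are ranked by the time stamps of their packets. We rank them by the ages of their flows. Describing a vector by the number of entries above each level is standard in load balancing, e.g., [9]. In Appendix B, the pairing of transmissions is a form of the weak work-efficiency ordering of Sun, Koksal, and Shroff [10], and we realize it through cumulative hazards, as in [11].

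What we add is the observation that, with levels placed on *generation times*, the comparison at each level can be made without reference to any other level. This removes the induction on vectors.

## III. System Model

### A. Notations and Definitions

The $i$-th largest entry of a vector $\boldsymbol x$ is written $x_{[i]}$. A set is *upper* if it contains $\boldsymbol y$ whenever it contains some $\boldsymbol x\le\boldsymbol y$. Sets, penalties, and functionals are taken to be measurable.

**Definition 1.** *Stochastic Ordering of Processes [12]:* We write $\{X(t)\}\le_{\rm st}\{Y(t)\}$ if
$$\Pr[(X(t_1),\dots,X(t_n))\in\mathcal U]\le\Pr[(Y(t_1),\dots,Y(t_n))\in\mathcal U]$$
for all $n$, all $t_1<\dots<t_n$, and all upper sets $\mathcal U\subseteq\mathbb R^n$.

Suppose that the two processes can be built on one probability space so that, almost surely, $X(t)\le Y(t)$ for all $t$. Then the ordering is immediate. So is $\mathbb E[\phi(X)]\le\mathbb E[\phi(Y)]$ for every non-decreasing functional $\phi$ whose expectations exist. We use nothing else about stochastic orders.

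### B. Queueing System Model

We use the model of [1]. Starting at time $0$, $N$ flows share an infinite buffer and $M$ servers. A server carries one packet at a time. Unless stated otherwise, *a flow occupies at most one server at a time*.

Transmission times are *i.i.d.* with mean $1/\mu\in(0,\infty)$. Each completed transmission fails independently with probability $q\in[0,1)$. The scheduler observes a failure, and the packet rejoins the queue.

**Definition 2.** *Synchronized Flows:* The flows are synchronized if the $i$-th packet of every flow has the same generation time, or *time stamp*, $S_i\ge0$ and the same arrival time $A_i\ge S_i$.

The sequence $\mathcal I=\{S_i,A_i\}_{i\ge1}$ is arbitrary, and packets may arrive out of order. This sequence, the transmission times, and the errors are mutually independent. The newest time stamp available at time $t$ is
$$W(t)=\max\{S_i:A_i\le t\},\qquad \max\emptyset=-\infty .$$
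As in [1], newest packets are taken to exist, since LGFS is otherwise undefined.

Let $\Pi$ be the set of causal policies. These may preempt, idle, and randomize. Let $\Pi_{np}\subset\Pi$ consist of the non-preemptive policies.

### C. Age Metrics

Let $U_n(t)$ be the largest time stamp held by the destination of flow $n$ at time $t$. The initial values $U_n(0^-)\le0$ do not depend on the policy. The age of flow $n$ is
$$\Delta_n(t)=t-U_n(t),$$
and $\boldsymbol\Delta_\pi(t)$ is the age vector under policy $\pi$. One flow is *older* than another if its age is larger.

Let $\mathcal P_{\rm sym}$ be the class of symmetric, non-decreasing functions $[0,\infty)^N\to\mathbb R$. The penalty at time $t$ is $p_t\circ\boldsymbol\Delta_\pi(t)$, where $p_t\in\mathcal P_{\rm sym}$ may vary with $t$.

## IV. Multi-flow Status Update Scheduling: The Continuous-time Case

### A. Multiple Flows, Multiple Servers, Exponential Service Times

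**Definition 3.** *Preemptive MAF-LGFS (P-MAF-LGFS) policy:* At every time $t$, consider the flows with $U_n(t)<W(t)$. The $M$ oldest of them, or all of them if there are fewer than $M$, each have a packet with time stamp $W(t)$ in service. Ties are broken arbitrarily, and spare servers may be used in any permitted way.

The flows with $U_n(t)<W(t)$ are older than the rest, and their newest packets are undelivered. Hence the steps listed in [1, Definition 5] produce such an assignment. That definition also keeps spare servers busy, which we do not need.

**Theorem 1.** (Continuous-time, exponential transmission times, transmission errors) Suppose that (i) errors are *i.i.d.* with probability $q\in[0,1)$, (ii) the flows are synchronized, (iii) transmission times are *i.i.d.* exponential, and (iv) each flow occupies at most one server at a time. Then for all $\mathcal I$, all $p_t\in\mathcal P_{\rm sym}$, and all $\pi\in\Pi$,
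$$[\{p_t\circ\boldsymbol\Delta_{\text{P-MAF-LGFS}}(t),\,t\ge0\}\mid\mathcal I]\ \le_{\rm st}\ [\{p_t\circ\boldsymbol\Delta_\pi(t),\,t\ge0\}\mid\mathcal I].\tag{1}$$
Moreover, for every non-decreasing functional $\phi$ for which the expectations exist,
$$\mathbb E[\phi(\{p_t\circ\boldsymbol\Delta_{\text{P-MAF-LGFS}}(t),\,t\ge0\})\mid\mathcal I]=\min_{\pi\in\Pi}\mathbb E[\phi(\{p_t\circ\boldsymbol\Delta_\pi(t),\,t\ge0\})\mid\mathcal I].\tag{2}$$

*Proof.* See Appendix A. ∎

Averaging over $\mathcal I$ gives the unconditional form.

**Corollary 1.** Under the conditions of Theorem 1, (1) and (2) also hold without conditioning on $\mathcal I$.

*Remark.* Our coupling matches *servers* of equal rank. Lemma 1 of [1] asks instead that every delivery coincide with a delivery in the other system from the *flow* of equal age rank. This is not always possible. Take $N=2$, $M=1$, $q=0$, distinct initial ages, and one packet per flow at time $0$. Let $\pi$ be work-conserving and serve the younger flow first. The first deliveries in the two systems would have to coincide, but they come from flows of different ranks. The theorem itself is unaffected.

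#### 1) Status Update Scheduling with Packet Replications

Now allow several servers to carry packets of one flow, including copies of one packet. When a copy is delivered, the others are canceled. Whenever some flow has $U_n(t)<W(t)$, the *P-MAF-LGFS-R policy* puts a newest packet of an oldest flow on all $M$ servers.

**Corollary 2.** Under conditions (i)–(iii) of Theorem 1, with replication allowed for all policies, (1) and (2) hold for P-MAF-LGFS-R.

*Proof.* See the end of Appendix A. ∎

### B. Multiple Flows, Multiple Servers, NBU Service Times

**Definition 4.** *NBU Distributions:* A non-negative random variable $X$ with tail $\bar F(x)=\Pr[X>x]$ is NBU if $\bar F(a+x)\le\bar F(a)\bar F(x)$ for all $a,x\ge0$.

Let $\tilde U_n(t)$ be the maximum of an initial value $\tilde U_n(0^-)\in[U_n(0^-),0]$ and the time stamps of the packets of flow $n$ that have *started* service by time $t$. The *age of served information* is $\Xi_n(t)=t-\tilde U_n(t)$.

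**Definition 5.** *Non-Preemptive, Maximum Age of Served Information First, LGFS (NP-MASIF-LGFS) policy:* Whenever a server is free and packets are waiting, choose a flow with the largest $\Xi_n$ among those with waiting packets, and start its newest waiting packet. Free servers are filled one at a time, and $\boldsymbol\Xi$ is updated after each start.

This policy, as defined and analyzed in [1], can put two packets of one flow in service together. The limit of one server per flow is therefore lifted in this subsection. We make no claim about a variant of the policy that enforces it.

**Theorem 2.** (Continuous-time, NBU transmission times, no errors) Suppose that (i) $q=0$, (ii) the flows are synchronized, (iii) transmission times are *i.i.d.* NBU, and (iv) a flow may occupy several servers. Then for all $\mathcal I$, all $p_t\in\mathcal P_{\rm sym}$, and all $\pi\in\Pi_{np}$,
$$[\{p_t\circ\boldsymbol\Xi_{\text{NP-MASIF-LGFS}}(t),\,t\ge0\}\mid\mathcal I]\ \le_{\rm st}\ [\{p_t\circ\boldsymbol\Delta_\pi(t),\,t\ge0\}\mid\mathcal I].\tag{3}$$
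The expectations of any non-decreasing functional, when they exist, are ordered in the same way.

*Proof.* See Appendix B. ∎

## V. Multi-flow Status Update Scheduling: The Discrete-time Case

In this section, all times are multiples of a slot length $T_s$, and every transmission lasts one slot.

**Definition 6.** *Discrete Time MAF-LGFS (DT-MAF-LGFS) policy:* At the start of each slot, assign the servers as in Definition 3.

**Theorem 3.** (Discrete-time, constant transmission times, transmission errors) Suppose that (i) errors are *i.i.d.* with probability $q\in[0,1)$, (ii) the flows are synchronized, (iii) transmission times equal $T_s$, and (iv) each flow occupies at most one server at a time. Then for all $\mathcal I$, all $p_t\in\mathcal P_{\rm sym}$, and all $\pi\in\Pi_{np}$,
$$[\{p_t\circ\boldsymbol\Delta_{\text{DT-MAF-LGFS}}(t),\,t=0,T_s,\dots\}\mid\mathcal I]\ \le_{\rm st}\ [\{p_t\circ\boldsymbol\Delta_\pi(t),\,t=0,T_s,\dots\}\mid\mathcal I].\tag{4}$$
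Moreover, DT-MAF-LGFS minimizes over $\Pi_{np}$ the expectation of every non-decreasing functional of this process, when the expectations exist.

*Proof.* See Appendix C. ∎

## VI. Conclusion

For synchronized flows and identical exponential servers, the age optimality of P-MAF-LGFS reduces to a comparison of two decreasing integers at a tie. The same count of stale flows proves the discrete-time and NBU theorems of [1], under the conditions stated above.

## References

[1] Y. Sun and S. Kompella, "Age-optimal multi-flow status updating with errors: A sample-path approach," arXiv:2310.00243, 2023.

[2] S. Kaul, R. D. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[3] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Optimizing data freshness, throughput, and delay in multi-server information-update systems," in *IEEE ISIT*, 2016, arXiv:1603.06185.

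[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803, 2018.

[5] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," in *IEEE INFOCOM AoI Workshop*, 2018, arXiv:1801.02394.

[6] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Age-optimal sampling and transmission scheduling in multi-source systems," arXiv:1812.09463, 2018.

[7] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

[8] S. A. Lippman, "Applying a new device in the optimization of exponential queuing systems," *Operations Research*, vol. 23, 1975.

[9] D. Mukherjee, S. C. Borst, J. S. H. van Leeuwaarden, and P. A. Whiting, "Universality of load balancing schemes on the diffusion scale," *Journal of Applied Probability*, vol. 53, 2016.

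[10] Y. Sun, C. E. Koksal, and N. B. Shroff, "Near delay-optimal scheduling of batch jobs in multi-server systems," arXiv:2309.16880, 2023.

[11] M. Shaked and J. G. Shanthikumar, "The multivariate hazard construction," *Stochastic Processes and their Applications*, vol. 24, 1987.

[12] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

## Appendix A: Proof of Theorem 1

Fix $\mathcal I$ and $\pi\in\Pi$, and write $P$ for P-MAF-LGFS.

**Coupling.** By memorylessness, the servers can be driven by one Poisson process $T_1<T_2<\cdots$ of rate $M\mu$. At $T_r$, an independently and uniformly chosen server completes its transmission, if it has one. The transmission succeeds if $B_r=1$, where the $B_r$ are independent Bernoulli$(1-q)$ variables. Almost surely, no $T_r$ is an arrival time.

Just before $T_r$, rank the servers of each system from $1$ to $M$ by decreasing age of the flows they serve. Put idle servers last, and break ties by index. Run $P$ and $\pi$ with the same $T_r$ and $B_r$, and in both systems choose the server of rank $J_r$, where the $J_r$ are independent and uniform on $\{1,\dots,M\}$.

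Given all the $T$'s and $B$'s, any randomization of the policies, and $J_1,\dots,J_{r-1}$, each ranking is fixed, so the chosen server is uniform. Each system therefore has its correct law.

**Counting.** For $s\in\mathbb R$, call flow $n$ *stale* at time $t$ if $U_n(t)<s$. Let $K_P(s,t)$ and $K_\pi(s,t)$ be the numbers of stale flows in the two systems. We claim that
$$K_P(s,t)\le K_\pi(s,t)\qquad\text{for all } s\in\mathbb R,\ t\ge0.\tag{5}$$

Fix a sample path and $s$. The two counts start equal. They change only at the times $T_r$, and only by falling by one. It is thus enough to show that if both equal $K$ just before $T_r$ and $K_\pi$ falls, then $K_P$ falls.

Since $K_\pi$ falls, we have $B_r=1$ and $W(T_r)\ge s$, and under $\pi$ the server of rank $J_r$ serves a stale flow. The servers ranked ahead of it serve flows at least as old, which are also stale. These $J_r$ flows are distinct, so $J_r\le K$.

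Under $P$, the $K$ stale flows are the oldest, and they satisfy $U_n<s\le W(T_r)$. By Definition 3, the servers of ranks $1,\dots,\min\{K,M\}$ all serve stale flows, with packets stamped $W(T_r)$. The server of rank $J_r$ is one of them, and it succeeds. Hence $K_P$ falls, which proves (5).

**From counts to penalties.** Given $t$ and $i$, take $s=t-\Delta_{[i],\pi}(t)$, so that a flow is stale exactly when its age exceeds $\Delta_{[i],\pi}(t)$. Fewer than $i$ flows are stale under $\pi$, and by (5) the same holds under $P$. Therefore
$$\Delta_{[i],P}(t)\le\Delta_{[i],\pi}(t),\qquad i=1,\dots,N,\ t\ge0.$$
Since $p_t$ is symmetric and non-decreasing, almost surely $p_t\circ\boldsymbol\Delta_P(t)\le p_t\circ\boldsymbol\Delta_\pi(t)$ for all $t$. This gives (1) and, because $P\in\Pi$, also (2). ∎

*Proof of Corollary 2.* Use the same coupling and counts, with $P$ now denoting P-MAF-LGFS-R. If $K_\pi$ falls from a tie at $K$, then $B_r=1$, $W(T_r)\ge s$, and $K\ge1$. Every server of $P$ then serves a stale flow with a packet stamped $W(T_r)$, so $K_P$ falls too, and we conclude as above. ∎

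## Appendix B: Proof of Theorem 2

Fix $\mathcal I$, $\pi\in\Pi_{np}$, and any randomization of the policies. Write $P$ for NP-MASIF-LGFS. At any one instant, we process arrivals and completions first, then the starts of $P$, and then the starts of $\pi$. If $\pi$ starts a transmission on server $m$ while server $m$ of $P$ is busy, call the transmission in progress under $P$ its *partner*.

**Lemma 1.** (Coupling Lemma) For *i.i.d.* NBU transmission times, the two systems can be coupled so that no transmission of $\pi$ ends before its partner, and no two have the same partner.

*Proof.* Let $H=-\log\bar F$ and $G(y)=\min\{x\ge0:H(x)\ge y\}$. Then $G(y)>x$ exactly when $y>H(x)$, so $G$ maps a unit exponential variable to a variable with tail $\bar F$. The NBU property says that $H(a+x)\ge H(a)+H(x)$. Together with $1/\mu>0$, it forces $H(0)=0$, so transmission times are positive.

Take independent unit exponentials $Y_j,Y'_k$ for $j,k\ge1$, and number each system's transmissions in order of starting. Transmission $j$ of $P$ lasts $G(Y_j)$. Transmission $k$ of $\pi$ lasts $G(R_k)$, where
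$$R_k=\begin{cases}Y_j-H(a),&\text{if it has partner } j\text{, which has already run for time } a,\\ Y'_k,&\text{if it has no partner or never starts.}\end{cases}$$
In the first case,
$$H(a+G(R_k))\ge H(a)+H(G(R_k))\ge H(a)+R_k=Y_j,$$
so the partner ends no later than transmission $k$. In particular, it is over when $\pi$ next uses that server, so partners are distinct.

It remains to check that the $R_k$ are *i.i.d.* unit exponentials. Fix $k$ and $j$, and condition on all the exponentials except $Y_j$. Run the construction as if transmission $j$ never ended, and stop when it first becomes a partner. This auxiliary run does not involve $Y_j$.

In the true run, $j$ is the partner of $k$ exactly when the auxiliary run stops at the start of $k$, with some elapsed time $a$, and $Y_j>H(a)$. The two runs then agree up to that moment, so $a$ and $R_1,\dots,R_{k-1}$ are fixed by the conditioning. By memorylessness, $R_k=Y_j-H(a)$ is conditionally a unit exponential on this event.

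On the remaining event $R_k=Y'_k$, and neither this event nor $R_1,\dots,R_{k-1}$ depends on $Y'_k$. Summing over the cases shows that $R_k$ is a unit exponential independent of $R_1,\dots,R_{k-1}$. ∎

*Proof of Theorem 2.* Use this coupling, and fix $s$. Let $L(t)$ count the flows with $\tilde U_n(t)<s$ under $P$. Initially $L(0^-)\le K_\pi(s,0^-)$. We show that $L(t)\le K_\pi(s,t)$ for every $t$, and we may assume $L(t)>0$.

Consider the possibly empty interval $\Lambda=\{u\le t:W(u)\ge s\}$. Throughout $\Lambda$, at least one flow is counted by $L$, and each such flow has a waiting packet with time stamp at least $s$. Hence no server of $P$ idles during $\Lambda$. By Definition 5, every start of $P$ during $\Lambda$ lowers $L$ by one.

Each unit fall of $K_\pi$ up to time $t$ is the end of a transmission that started in $\Lambda$. That transmission has a partner. By Lemma 1 the partner ends in $\Lambda$, and its server starts another packet at once. Distinct falls give distinct partners, and so distinct starts. Thus $L$ has fallen at least as much as $K_\pi$, and $L(t)\le K_\pi(s,t)$.

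This holds for every $s$. The passage from counts to penalties in Appendix A, with $\boldsymbol\Xi_P$ in place of $\boldsymbol\Delta_P$, completes the proof. ∎

## Appendix C: Proof of Theorem 3

Fix $\mathcal I$ and $\pi\in\Pi_{np}$, and write $P$ for DT-MAF-LGFS. In each slot, rank the servers as in Appendix A once the assignments are made. Then draw a fresh set $E\subseteq\{1,\dots,M\}$ that contains each rank independently with probability $1-q$. In both systems, a transmission succeeds exactly when its server's rank lies in $E$. The rankings are fixed before $E$ is drawn, so each system sees *i.i.d.* errors.

Fix $s$. The stale counts start equal. Suppose that $K_P\le K_\pi$ at the start $t$ of a slot, and let $K'_P,K'_\pi$ be the counts at its end. If $W(t)<s$, neither count changes.

Otherwise, as in Appendix A, the servers of $\pi$ that serve stale flows have ranks at most $K_\pi$. Under $P$, stale flows are served by exactly the ranks $1,\dots,\min\{K_P,M\}$, with packets stamped $W(t)$. Hence
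$$K'_P=\big|\{1,\dots,K_P\}\setminus E\big|\le\big|\{1,\dots,K_\pi\}\setminus E\big|\le K'_\pi .$$
By induction, (5) holds at $t=0,T_s,2T_s,\dots$. Passing from counts to penalties as in Appendix A proves the theorem. ∎
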